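# How Much Memory Survives a Change of the Active Set in Nonmonotone Trust-Region Methods for Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone trust-region methods of Ghosh, Ghosh, Peng and Long keep a reference vector for each active function and discard this memory when the active indices change. We determine how far this reset can be relaxed by rules that, when an index leaves, replace the gap $d$ between each remaining reference and its function value by $g(d)$. For every closed, convex, pointed and solid cone in $\mathbb R^m$, $m\ge2$, we give an explicit inequality on $g$. If it fails, the method cycles through noncritical points on a problem with two smooth cone-convex functions. If it holds, and either there are at most two functions or $g$ takes values on a fixed interior ray, then $O(\varepsilon^{-2})$ iterations give an $\varepsilon$-critical point for functions bounded below with bounded Hessians. We use a corrected predicted reduction, and we treat the max-type update only for the orthant. The largest fraction of the gap's distance to the cone boundary that can be kept along the ray is exactly $1/(1+\mathfrak s)$, where $\mathfrak s$ is the Minkowski asymmetry of the corresponding base of the dual cone. For the orthant this is $1/m$. No fixed positive multiple of the gap vector itself can be kept.

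**Keywords:** Set optimization, Trust-region method, Nonmonotone strategy, Cycling, Minkowski asymmetry

**2020 MSC Classification:** 49J53, 90C29, 90C30, 90C60

## 1 Introduction

In a set optimization problem of finite cardinality, one minimizes
$$F(x)=\{f^1(x),\dots,f^p(x)\},\qquad x\in\mathbb R^n,$$
where the $f^i:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and sets are compared by the lower set less relation of a cone $K$. Descent methods work with the *active* functions, whose values are minimal in $F(x_k)$. The vector problem being solved therefore changes along the run.

Ghosh, Ghosh, Peng and Long [1] introduced two nonmonotone trust-region methods for this problem, Max-NTRM and Avg-NTRM. They compare the trial value of an active $f^i$ with a maximum or an average of earlier values of the same function. These references are used only while the active indices stay fixed. After a change, Max-NTRM is monotone until its window has refilled, and Avg-NTRM is monotone for the rest of the run [1, (16) and (18)].

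### 1.1 Related work

The max-type and average-type rules go back to Grippo, Lampariello and Lucidi [2] and to Zhang and Hager [3]. Multiobjective versions appear in [4, 5]. Complexity bounds are known for scalar problems [6, 7], and Pinheiro and Grapiglia [8] proved an $O(\varepsilon^{-2})$ bound for multiobjective line searches with summable relaxation terms. In all these works the list of objectives is fixed.

Recent nonmonotone methods also treat upper-$\mathcal C^2$ functions, including finite minima, through a single scalar reference [9], and sets of points that approximate a Pareto front [10]. For set optimization, the partition-set framework is due to Bouza, Quintana and Tammer [11], and the monotone trust-region method is from [12]. Later work includes conjugate gradient and proximal methods [13, 14]. To our knowledge, whether the reset in [1] is necessary has not been studied.

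### 1.2 Motivation

In [1], a change in one active index erases the memory of all the others. The most direct improvement would be to keep this memory, or a damped part of it.

There is an obstacle. A function can become active at a high value, descend until it dominates another function, and then climb back. However, it cannot become active while it is strictly dominated, so part of its descent is real progress. We compute exactly how large this part is.

### 1.3 Contributions

Fix $e\in\operatorname{int}K$ and let $B=\{w\in K^*:w^\top e=1\}$, where $K^*$ is the dual cone. For $w\in B$ and $d\in K$, put
$$\kappa_w(d):=\min\{w^\top(d-b):\ b\in\operatorname{bd}K,\ d-b\in K\}.$$
For $K=\mathbb R^m_+$, this equals $\min_r w_rd_r$. When an index leaves the active set, Algorithm 1 replaces each remaining gap $d$ by $g(d)$. The *carry-over map* $g:\operatorname{int}K\to K$ is arbitrary and need not be continuous. The decisive condition is
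$$\text{there is } w\in B \text{ such that } w^\top g(d)\le\kappa_w(d)\ \text{ for all } d\in\operatorname{int}K. \tag{C}$$

Algorithm 1 uses a corrected predicted reduction (Remark 1), and it allows the max-type update only for $K=\mathbb R^m_+$. For $m\ge2$ we prove the following.

- If (C) fails, the algorithm cycles through regular noncritical points on a problem with two smooth $K$-convex functions (Theorem 1). Applying $g$ only $M$ times still costs $\Omega(M\varepsilon^{-2})$ iterations on nonconvex problems (Theorem 2).
- If (C) holds, and either $p\le2$ or $g$ takes values in $\mathbb R_+e$, then $O(\varepsilon^{-2})$ iterations suffice for functions bounded below with bounded Hessians (Theorem 3). The bound is independent of $p$ and needs no regularity. The alternative hypothesis on $p$ or $g$ cannot be dropped (Example 2).
- Let $\psi(d)$ be the distance from $d$ to $\operatorname{bd}K$ in the norm defined by $e$. The rule $g(d)=\alpha\psi(d)e$ converges on this whole class of problems exactly when $\alpha\le1/(1+\mathfrak s(B))$, where $\mathfrak s$ is the Minkowski asymmetry (Corollary 1).
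- The rule $g(d)=\beta d$ can cycle for every $\beta>0$ (Corollary 2). Only $g=0$ always keeps the iterates in the initial level set (Corollary 3).

### 1.4 Organization

Section 2 fixes notation and Section 3 states the algorithm. Section 4 proves the lower bounds, and Section 5 proves convergence. Section 6 computes the thresholds and gives examples. Section 7 concludes.

## 2 Preliminaries and Terminologies

Throughout, $m\ge2$ and $K\subset\mathbb R^m$ is a closed, convex, pointed and solid cone. We write $y\preceq z$ for $z-y\in K$, and $y\prec z$ for $z-y\in\operatorname{int}K$.

The set $B$ is compact and convex, has dimension $m-1$, and is the convex hull of its relative boundary $B\cap\operatorname{bd}K^*$. Likewise, $K=\operatorname{conv}(\operatorname{bd}K)$. Each $u\in\operatorname{bd}K^*$ is orthogonal to a nonzero element of $K$.

We use the Euclidean norm on $\mathbb R^n$, and the norm $\|y\|=\min\{t\ge0:-te\preceq y\preceq te\}$ on $\mathbb R^m$. The oriented distance $\Delta:=\Delta_{-K}$ and its reflection $\psi$ are then
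$$\Delta(y)=\min\{t:y\preceq te\}=\max_{u\in B}u^\top y,\qquad \psi(y):=-\Delta(-y)=\min_{u\in B}u^\top y .$$
Both are monotone and $1$-Lipschitz. We have $\psi(y)\ge t$ if and only if $y\succeq te$, and $\psi(y)=0$ if and only if $y\in\operatorname{bd}K$.

**Definition 1** [1, 11]. The *partition set* $P_x$ consists of the tuples $a$ that select, for each minimal element of $F(x)$, one index attaining it. A point $x$ is *regular* if every weakly minimal element of $F(x)$ is minimal and the number of minimal elements is constant near $x$. The initial level set is $\mathcal L_0:=\{x:F(x_0)\subseteq F(x)+K\}$.

Since $F(x)$ is finite, each of its elements is $\succeq$ a minimal element. We measure criticality by
$$\chi(x):=-\min_{a\in P_x}\ \min_{\|s\|\le1}\ \max_j\ \Delta\big(\nabla f^{a_j}(x)^\top s\big)\ \ge0 .$$
A point is $K$-critical in the sense of [1] exactly when $\chi(x)=0$. We call it *$\varepsilon$-critical* if $\chi(x)<\varepsilon$.

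The convergence proof needs a dual bound for $\kappa_w$. Given $w\in B$, define
$$U:=\begin{cases}\{u\in\operatorname{bd}K^*:\ w-u\in\operatorname{bd}K^*\},& w\in\operatorname{int}K^*,\\ \{0\},& w\in\operatorname{bd}K^*,\end{cases}\qquad h(y):=\min_{u\in U}u^\top y .$$

**Lemma 1.** *The set $U$ is nonempty and compact, and $h$ is monotone and superadditive. Moreover:*

*(i) $c_w:=\min_{u\in U}(w-u)^\top e>0$;*

*(ii) $h(y)\le0$ whenever $y\notin\operatorname{int}K$;*

*(iii) $\kappa_w(d)\le h(d)$ for all $d\in K$.*

*Proof.* The set $U$ is closed and lies in $\{u\in K^*:u^\top e\le1\}$, so it is compact.

Nonemptiness and (ii) are trivial if $U=\{0\}$. Otherwise, let $y\notin\operatorname{int}K$, and choose $u'\in B\cap\operatorname{bd}K^*$ with $u'^\top y=\psi(y)\le0$. If $t$ is the largest number with $w-tu'\in K^*$, then $tu'\in U$. This proves nonemptiness and (ii).

Being a minimum of monotone linear functions, $h$ is monotone and superadditive. Every $u\in U$ satisfies $w-u\in K^*\setminus\{0\}$, which gives (i).

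For (iii), let $u\in U$. Since $w-u\in\operatorname{bd}K^*$, there is $v\in K\setminus\{0\}$ with $w^\top v=u^\top v$. Let $t\ge0$ be the largest number with $b:=d-tv\in K$. Then $b\in\operatorname{bd}K$, and $\kappa_w(d)\le t\,w^\top v=t\,u^\top v\le u^\top d$. ∎

## 3 Nonmonotone Trust-Region Method with Carry-Over

### 3.1 The method

Write $y^i_k:=f^i(x_k)$ and $m^i_k(s):=\nabla f^i(x_k)^\top s+\frac12s^\top\nabla^2f^i(x_k)s$. Extend $g$ by zero on $\operatorname{bd}K$.

**Algorithm 1.**

1. *Initialization.* Choose $x_0$, $\Omega_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$. Set $k=0$ and $A_{-1}=\emptyset$.

2. *Step computation.* Let $(a^k,s_k)$ attain
$$t_k:=\min_{a\in P_{x_k},\ \|s\|\le\Omega_k}\ \max_j\ \max\big\{\Delta(m_k^{a_j}(s)),\ \Delta(\nabla f^{a_j}(x_k)^\top s)\big\}.$$
Stop if $t_k=0$. Let $A_k$ be the set of entries of $a^k$. Call $k$ a *departure* if $A_{k-1}\not\subseteq A_k$.

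3. *References.* For each $i\in A_k$:
   - (a) if $i\notin A_{k-1}$, set $R^i_k=y^i_k$;
   - (b) if $i\in A_{k-1}$ and $k$ is a departure, set $R^i_k=y^i_k+g(R^i_{k-1}-y^i_k)$;
   - (c) otherwise, apply the update (Avg) or (Max) below, with the same choice throughout the run.

4. *Reduction ratio.* Compute
$$\rho_k:=\min_{i\in A_k}\frac{\psi\big(R^i_k-f^i(x_k+s_k)\big)}{\psi\big(-m^i_k(s_k)\big)}.$$

5. *Acceptance and radius.* If $\rho_k<\eta_1$, set $x_{k+1}=x_k$ and choose $\Omega_{k+1}\in[\gamma_1\Omega_k,\gamma_2\Omega_k]$. Otherwise the iteration is *successful* and $x_{k+1}=x_k+s_k$. In that case, choose $\Omega_{k+1}\in[\Omega_k,\gamma_3\Omega_k]$ if $\rho_k\ge\eta_2$, and $\Omega_{k+1}\in(\gamma_2\Omega_k,\Omega_k]$ if not. Increase $k$ and return to Step 2.

The two updates are as follows.

- **(Avg)** $R^i_k=\mu_kR^i_{k-1}+(1-\mu_k)y^i_k$, where $0\le\mu_k\le\bar\mu<1$.
- **(Max)**, for $K=\mathbb R^m_+$: if (a) or (b) was last applied to $i$ at iteration $l$, then $R^i_k$ is the componentwise maximum of the last $N+1$ available terms of $R^i_l,y^i_{l+1},\dots,y^i_k$.

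The subproblem and the numerator of the ratio have the same form as in [1]. The denominator differs, for the following reason.

**Remark 1.** In [1, 12] the denominator is $\Delta(-m^i_k(s_k))$. With that choice the method can fail for $p=1$, where no departure occurs. Take $K=\mathbb R^2_+$, $e=(1,1)$, $x_0=1$ and $f^1(x)=\sqrt{1+x^2}\,(1,c)$ with $c>2/\eta_1$. The step $s$ minimizes a convex quadratic over an interval, so this denominator is at least $c|s|/(2\sqrt2)$. By convexity, the numerator is at most $|s|/\sqrt2$. Hence every step is rejected, whatever the radius.

### 3.2 Well-definedness of Algorithm 1

We have $t_k<0$ exactly when $\chi(x_k)>0$, and every denominator in Step 4 is at least $|t_k|$. Induction on $k$ gives
$$y^i_k\preceq R^i_k,\quad y^i_{k+1}\preceq R^i_k\quad(i\in A_k),\qquad\text{and}\qquad R^i_k\preceq R^i_{k-1}\ \text{ in case (c)}. \tag{1}$$
In particular, $g$ is evaluated only on $K$.

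## 4 Cycling and Lower Bounds

We first show that prescribed values can be realized by convex functions. We then prescribe values that form a cycle. Building examples by interpolating a prescribed run is a familiar technique [15, 16].

**Lemma 2.** *Let $T\ge2$, and take indices modulo $T$. Let $x_0,\dots,x_{T-1}$ be the unit vectors of $\mathbb R^T$ multiplied by $\Omega_0/2$. Suppose that $y_k\in\mathbb R^m$, $\sigma_k>0$ and $\sigma_k\ge\psi(y_k-y_{k+1})$. Then there is a function $f(x)=Yx+\varphi(x)e$, with $Y$ linear, such that:*

*(i) $\varphi$ is $C^\infty$, its gradient and Hessian are bounded, its Hessian is positive definite, and $\psi(f(x))\to\infty$ as $\|x\|\to\infty$;*

*(ii) $f(x_k)=y_k$;*

*(iii) for the quadratic model $m_k$ of $f$ at $x_k$, the function $\Delta(m_k(s))$ is at least $\Delta(\nabla f(x_k)^\top s)$ and has the unique minimizer $s_k=x_{k+1}-x_k$, with value $-\sigma_k$.*

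*Proof.* Define $Y$ by $Yx_k=y_k$. Choose $v_k\in B$ with $v_k^\top Ys_k=\Delta(Ys_k)=-\psi(y_k-y_{k+1})$. By linear independence, there is $\pi_k\in\mathbb R^T$ with
$$\pi_k^\top s_k=\psi(y_k-y_{k+1})-2\sigma_k<0,\qquad \pi_k^\top(x_l-x_k)=-1\quad(l\ne k,k+1).$$
Put $r_k=-Y^\top v_k-\pi_k$, so that $r_k^\top s_k=2\sigma_k$. The matrix
$$Q_k=I-\frac{s_ks_k^\top}{\|s_k\|^2}+\frac{r_kr_k^\top}{2\sigma_k}$$
is positive definite and satisfies $Q_ks_k=r_k$. For $\zeta>0$ and $C>\|Y\|$, define
$$\varphi_k(x)=\pi_k^\top(x-x_k)+\zeta\Big(\sqrt{\zeta^2+(x-x_k)^\top Q_k(x-x_k)}-\zeta\Big),$$
$$\varphi_*(x)=C\Big(\sqrt{1+\|x\|^2}-\sqrt{1+\Omega_0^2/4}\Big)-1 .$$
These functions have bounded gradients and bounded, positive definite Hessians. At $x_k$, the function $\varphi_k$ has value $0$, gradient $\pi_k$ and Hessian $Q_k$. For small $\zeta$, there is $\nu>0$ such that all the other functions are below $-2\nu$ at $x_k$, for every $k$.

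Let $\mathcal M$ be the regularized maximum [17], that is, the convolution of $\max$ on $\mathbb R^{T+1}$ with a smooth even probability density supported in $[-\nu,\nu]^{T+1}$. It is smooth, convex and at least $\max$. Its gradient lies in the unit simplex, and its Hessian is bounded. It equals its largest argument when that argument exceeds all the others by $2\nu$.

Set $\varphi=\mathcal M(\varphi_0,\dots,\varphi_{T-1},\varphi_*)$. The chain rule and the inequality $\varphi\ge\varphi_*$ give (i). Since $\varphi=\varphi_k$ near $x_k$, we obtain (ii) and
$$\Delta(m_k(s))=\Delta(Ys)+\pi_k^\top s+\tfrac12s^\top Q_ks\ \ge\ -r_k^\top s+\tfrac12s^\top Q_ks,$$
with equality at $s_k$. The right side has the unique minimizer $s_k$, with value $-\sigma_k$. Finally, $\Delta(\nabla f(x_k)^\top s)=\Delta(Ys)+\pi_k^\top s\le\Delta(m_k(s))$. ∎

Suppose that every $f^i$ comes from Lemma 2, with data $y^i_k$ and $\sigma^i_k$. At $x_k$, with any radius at least $\Omega_0$, Step 2 must return $s_k=x_{k+1}-x_k$. The denominators in Step 4 are then the numbers $\sigma^i_k$.

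Call $(d,b)$ *admissible* if $d\in\operatorname{int}K$, $b\in\operatorname{bd}K\setminus\{0\}$ and $b\preceq d$. Its *gain* is $g(d)-d+b$.

**Lemma 3.** *If (C) fails, there is a list of admissible pairs, of even length $J$, whose gains sum to a point of $\operatorname{int}K$.*

*Proof.* Let $D$ be the set of gains, and suppose that $\operatorname{conv}D$ misses $\operatorname{int}K$. Separation gives $w\ne0$ with $\sup_{y\in D}w^\top y\le\inf_{y\in K}w^\top y$. Thus $w\in K^*$, the infimum is zero, and we may assume $w\in B$.

It follows that $w^\top g(d)\le w^\top(d-b)$ for all admissible pairs. Every $d\in\operatorname{int}K$ belongs to such a pair, and $w^\top b\ge0$, so the inequality also holds for $b=0$. This is (C), a contradiction.

Hence some convex combination of gains lies in the open set $\operatorname{int}K$. Make its weights rational, clear the denominators and take the resulting list twice. ∎

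**Theorem 1.** *Suppose that (C) fails. Then, for some $n$, there are $K$-convex $C^\infty$ functions $f^1,f^2$ and a point $x_0$ with the following properties. Both functions are bounded below and have bounded gradients and Hessians, and $\mathcal L_0$ is bounded. Algorithm 1 generates a periodic sequence of regular points, none of which is $K$-critical, and $\rho_k\ge1$ for all $k$.*

*Proof.* Take an admissible pair $(d,b)$, a vector $z$, and $\tau>0$ so small that $b-2\tau e\notin-K$. A *round* consists of the following values, where $\{i,j\}=\{1,2\}$ and $z'=z+g(d)-d+b-4\tau e$.

| $k$ | $y^i_k$ | $y^j_k$ | $A_k$ |
|---|---|---|---|
| 0 | $z$ | $z+e$ | $\{i\}$ |
| 1 | $z-\tau e$ | $z+b-3\tau e$ | $\{i,j\}$ |
| 2 | $z-2\tau e$ | $z+b-d-3\tau e$ | $\{j\}$ |
| 3 | $z'+e$ | $z'$ | $\{j\}$ |

In row 1, the difference $b-2\tau e$ lies outside $K\cup(-K)$. In row 2, we have $y^i_2-y^j_2=d-b+\tau e\in\operatorname{int}K$. This verifies the last column.

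Index $j$ enters in row 1, and row 2 is a departure. Therefore $R^j_1=y^j_1$ and $R^j_2=y^j_2+g(d)$. Define $\underline R^j_2:=y^j_2+g(d)$, and $\underline R^l_k:=y^l_k$ for all other active entries. By (1), $R^l_k\succeq\underline R^l_k$ regardless of earlier iterations. For $k\le2$ and $l\in A_k$, the *margin*
$$\sigma^l_k:=\psi\big(\underline R^l_k-y^l_{k+1}\big) \tag{2}$$
equals $\tau$ or $\psi(d)$. It is thus positive, and it is at least $\psi(y^l_k-y^l_{k+1})$.

Row 3 has the form of row 0 with the indices exchanged, so rounds can be concatenated. Start from $z=0$ and $i=1$, and run the $J$ rounds given by Lemma 3. For small $\tau$, they end with values $(y^1,y^2)=(\xi,\xi+e)$, where $\xi\in\operatorname{int}K$. Add one step back to $(0,e)$, with margin $\psi(\xi)>0$. This gives data of period $T=3J+1$.

For inactive entries, choose any $\sigma^l_k$ allowed by Lemma 2, and apply that lemma to both indices. By induction, the algorithm takes the prescribed step at $x_k$. By (2) we have $\rho_k\ge1$, so the step is accepted and the radius stays at least $\Omega_0$.

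Since $t_k=-\min_{l\in A_k}\sigma^l_k<0$, no iterate is critical. At each iterate the two values are incomparable or strictly ordered. Both conditions are open, so the iterate is regular. The remaining properties follow from Lemma 2(i). ∎

**Remark 2.** For $K=\mathbb R^m_+$, the example satisfies all five standing assumptions of [1, Section 4], and every component has a positive definite Hessian.

The proof uses only $R^l_k\succeq\underline R^l_k$. Consider any translation-equivariant rule that computes $R^i_k\succeq y^i_k$ from the values of $f^i$ and the occurrence of departures since the latest entry of $i$. Its output in row 2 defines a map $g$, and (C) is necessary for that rule as well.

Cycling can be prevented by limiting the number of carry-overs. The next result shows that the cost then grows in proportion to the limit.

**Theorem 2.** *Suppose that (C) fails. There are positive constants $C,c,\varepsilon_0,J$ with the following property. For every integer $M\ge1$ and every $\varepsilon\in(0,\varepsilon_0]$, there are a problem with $n=p=2$ and an integer $T\ge cM\varepsilon^{-2}$ such that:*

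*(i) the functions and their first two derivatives are bounded by $C$;*

*(ii) $\chi(x_k)\ge\varepsilon$ for all $k\le T$, and only $JM$ of these iterations are departures.*

*Proof.* Use the values from Theorem 1, and put $\ell=\Omega_0/2$. Choose $\varepsilon_0\le\min\{1,\ell\}$ so that all active margins are at least $\varepsilon_0^2$. Divide the closing step into $\lfloor\psi(\xi)/\varepsilon^2\rfloor$ equal steps, each of which has margin at least $\varepsilon^2$. Repeating the resulting loop $M$ times gives uniformly bounded values $y^i_0,\dots,y^i_T$, with $T\ge M\psi(\xi)/(2\varepsilon^2)$ and $JM$ departures.

Put $x_k=\big(k\ell,\ \varepsilon(1-(-1)^k)/2\big)$ and
$$q_k(s)=\varepsilon^2\Big(\frac{s_1^2}{2\ell^2}-\frac{s_1}{\ell}\Big)+\frac{s_2^2}{2}-(-1)^k\varepsilon s_2 .$$
This convex quadratic has the unique minimizer $x_{k+1}-x_k$, which has norm less than $\Omega_0$. Its minimum is $-\varepsilon^2$. Let $\vartheta$ be a smooth cutoff that equals $1$ near $0$ and vanishes outside the ball of radius $\ell/3$. Define
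$$f^i(x)=\sum_{k=0}^T\vartheta(x-x_k)\big(y^i_k+q_k(x-x_k)e\big).$$
The supports are disjoint, which gives (i). The models at $x_k$ are $q_k(s)e$, so the algorithm takes the prescribed steps with $\rho_k\ge1$. Finally, $\chi(x_k)=\|\nabla q_k(0)\|\ge\varepsilon$. ∎

## 5 Global Convergence Analysis

We now prove the converse under three assumptions.

**Assumption 5.1.** Condition (C) holds with a vector $w$, and either $p\le2$ or $g$ takes values in $\mathbb R_+e$.

**Assumption 5.2.** The $f^i$ are bounded below with respect to $K$. Thus $D_0:=\min_iw^\top f^i(x_0)-\inf_{i,x}w^\top f^i(x)$ is finite.

**Assumption 5.3.** There is $H>0$ with $\|s^\top\nabla^2f^i(x)s\|\le H\|s\|^2$ for all $i$, $x$ and $s$.

Lemma 4 is the usual trust-region estimate [18]. Lemma 5, the main step, provides a potential that does not increase at departures. For $\varepsilon>0$, put
$$\Omega_\varepsilon:=\min\Big\{\Omega_0,\ \frac{\gamma_1(1-\eta_2)\varepsilon}{2H}\Big\},\qquad \delta:=\frac{\eta_1\varepsilon\,\Omega_\varepsilon}{2}.$$

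**Lemma 4.** *Let Assumption 5.3 hold, and let $\chi(x_k)\ge\varepsilon$ for all $k\le T$. Then $\Omega_k\ge\Omega_\varepsilon$ for $k\le T$. Every successful $k\le T$ satisfies $y^i_{k+1}\preceq R^i_k-\delta e$ for all $i\in A_k$.*

*Proof.* Take a pair $(a,s)$ attaining $\chi(x_k)$, and multiply $s$ by $\min\{\Omega_k,\varepsilon/H\}$. Substitution in Step 2 gives
$$\psi(-m^i_k(s_k))\ge|t_k|\ge\tfrac{\varepsilon}{2}\min\{\Omega_k,\varepsilon/H\}\qquad(i\in A_k). \tag{3}$$
By Taylor's theorem, $\|f^i(x_k+s_k)-y^i_k-m^i_k(s_k)\|\le H\Omega_k^2$. Since $R^i_k\succeq y^i_k$, it follows that $\rho_k\ge1-2H\Omega_k/\varepsilon\ge\eta_2$ whenever $\Omega_k\le(1-\eta_2)\varepsilon/(2H)$. Such a radius is not reduced, so $\Omega_k\ge\Omega_\varepsilon$ by induction. The last assertion follows from (3) and $\rho_k\ge\eta_1$. ∎

We follow one active index $i_k$, called the *leader*. Let $i_0$ minimize $w^\top y^i_0$ over $A_0$. If $k$ is not a departure, put $i_k=i_{k-1}$. At a departure, choose $i_k\in A_k$ with $y^{i_k}_k\preceq y^{i_{k-1}}_k$. With $h$ from Lemma 1, define
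$$Z_k:=R^{i_k}_k,\qquad G_k:=\max_{j\in A_k}h(R^j_k-Z_k)\ge0,\qquad \Phi_k:=w^\top Z_k+G_k .$$
The term $G_k$ accounts for memory held by other indices that may later become the leader. Active values are minimal, so Lemma 1(ii) gives
$$h(y^j_k-y^i_k)\le0\qquad\text{for all } j\in A_k \text{ and all } i. \tag{4}$$

**Lemma 5.** *Let Assumption 5.1 hold. Let $k<l$, and suppose that none of $k+1,\dots,l-1$ is a departure. Put $z=y^{i_l}_l$ if $l$ is a departure, and $z=Z_l$ otherwise. Then $z\preceq Z_k$ and*
$$\Phi_l\le\Phi_k-\min_{u\in U}(w-u)^\top(Z_k-z)\le\Phi_k-c_w\,\psi(Z_k-z).$$
*In particular, $\{\Phi_k\}$ is nonincreasing.*

*Proof.* Put $i=i_k$. By (1), we have $y^i_q\preceq R^i_{q-1}\preceq Z_k$ for $k<q\le l$, and $z\preceq Z_k$. The second inequality of the lemma holds because $w-u\in K^*$ for $u\in U$.

For $j\in A_l$, let $\widetilde R^j=R^j_{l-1}$ if $j\in A_{l-1}$, and $\widetilde R^j=y^j_l$ otherwise. We claim that $h(\widetilde R^j-Z_k)\le G_k$. If $j\in A_k$, this follows from $\widetilde R^j\preceq R^j_k$. Otherwise $j$ entered at some iteration $q$ with $k<q\le l$. Then $\widetilde R^j-Z_k\preceq y^j_q-y^i_q$, and the claim follows from (4). Consequently,
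$$h(\widetilde R^j-z)\le\Gamma:=G_k+\max_{u\in U}u^\top(Z_k-z)\qquad(j\in A_l). \tag{5}$$
Since $w^\top z+\Gamma=\Phi_k-\min_{u\in U}(w-u)^\top(Z_k-z)$, it remains to prove $\Phi_l\le w^\top z+\Gamma$.

*Case 1: $l$ is not a departure.* Here $Z_l=z$ and $R^j_l\preceq\widetilde R^j$, so (5) gives $G_l\le\Gamma$.

*Case 2: $l$ is a departure.* Here $R^j_l=y^j_l+g(\widetilde R^j-y^j_l)$ for every $j\in A_l$. By (C) and Lemma 1(iii),
$$c_j:=w^\top g(\widetilde R^j-y^j_l)\le h(\widetilde R^j-y^j_l). \tag{6}$$
Put $c=c_{i_l}$. Then $w^\top Z_l=w^\top z+c$, and (5) and (6) give $c\le\Gamma$. We must show that $G_l\le\Gamma-c$.

If $p\le2$, then $A_l=\{i_l\}$ and $G_l=0$, as required.

Otherwise, $R^j_l=y^j_l+c_je$ for all $j\in A_l$. Fix $j$, and let $u\in U$ attain $\omega:=h(y^j_l-z)$. By (4), $\omega\le0$. Superadditivity of $h$, together with (5) and (6), gives $c_j+\omega\le\Gamma$. Since $0\le u^\top e\le1$,
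$$h(R^j_l-Z_l)\le\omega+(c_j-c)\,u^\top e\le\omega\,(1-u^\top e)+(\Gamma-c)\,u^\top e\le\Gamma-c .$$

Taking $l=k+1$ proves the last assertion. ∎

Put $(L,\lambda)=(1,1-\bar\mu)$ for (Avg), and $(L,\lambda)=(N+1,1)$ for (Max).

**Theorem 3.** *Let Assumptions 5.1–5.3 hold. If $\chi(x_k)\ge\varepsilon$ for all $k\le T$, then*
$$T\le\Big(1+\frac{\ln\gamma_3}{|\ln\gamma_2|}\Big)\Big(L+\frac{L\,D_0}{c_w\lambda\,\delta}\Big)+\frac{\ln(\Omega_0/\Omega_\varepsilon)}{|\ln\gamma_2|}=O(\varepsilon^{-2}).$$
*In particular, Algorithm 1 either stops at a $K$-critical point or satisfies $\liminf_k\chi(x_k)=0$.*

*Proof.* Let $k\le T-L$ be successful, and put $i=i_k$. Let $l$ be the first departure among $k+1,\dots,k+L$, or $l=k+L$ if there is none. Unsuccessful iterations leave the values unchanged, so Lemma 4 and (1) give
$$y^i_q\preceq Z_k-\delta e\qquad(k<q\le l).$$
If $l$ is a departure, then $y^{i_l}_l\preceq y^i_l\preceq Z_k-\delta e$. If not, the definition of (Avg) or (Max) gives $Z_l\preceq Z_k-\lambda\delta e$. In both cases, Lemma 5 yields
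$$\Phi_k-\Phi_{k+L}\ge\Phi_k-\Phi_l\ge c_w\lambda\delta .$$

By (4), $G_0=0$, so $\Phi_0=\min_iw^\top f^i(x_0)$. Also $\Phi_T\ge w^\top y^{i_T}_T$. Hence
$$\sum_{k=0}^{T-L}(\Phi_k-\Phi_{k+L})\le L(\Phi_0-\Phi_T)\le LD_0 .$$
The number $S$ of successful iterations before $T$ is therefore at most $L+LD_0/(c_w\lambda\delta)$. The bound on $T$ follows from $\Omega_\varepsilon\le\Omega_T\le\gamma_3^S\gamma_2^{T-S}\Omega_0$. ∎

**Remark 3.** The proof is unchanged if Step 4 uses any vector between $y^i_k$ and $R^i_k$. The references of [1] are of this kind for $g=0$. Thus the bound also covers Avg-NTRM, and Max-NTRM for the orthant, once they use the denominator and radius update of Algorithm 1.

## 6 Thresholds and Examples

The Minkowski asymmetry of $B$ is
$$\mathfrak s(B):=\min\{t>0:\ w-B\subseteq t(B-w)\text{ for some }w\in B\}.$$
It satisfies $1\le\mathfrak s(B)\le m-1$. The lower bound is attained exactly by centrally symmetric sets, and the upper bound exactly by simplices [19]. The quantity $1+\mathfrak s$ also arises from cone duality in the work of Matsumoto and Kimura on information storage [20].

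**Corollary 1.** *Let $g(d)=\alpha\psi(d)e$ with $\alpha\ge0$, and put*
$$\alpha^*:=\frac1{1+\mathfrak s(B)}\in\Big[\frac1m,\frac12\Big].$$
*If $\alpha\le\alpha^*$, the bound of Theorem 3 holds for every $p$ under Assumptions 5.2 and 5.3. If $\alpha>\alpha^*$, Algorithm 1 cycles on a problem with two $K$-convex functions.*

*Proof.* It suffices to show that (C) is equivalent to $\alpha\le\alpha^*$. We may assume $\alpha>0$.

We have $e-v\in\operatorname{bd}K$ exactly when $\Delta(v)=1$. Hence $\kappa_w(e)=\min\{w^\top v:v\in K,\ \Delta(v)=1\}$, and the inequality in (C) at $d=e$ says that
$$w^\top v\ge\alpha\Delta(v)\qquad\text{for all }v\in K. \tag{7}$$
Conversely, (7) implies the inequality for all $d$, because $\psi(d)\le\psi(b)+\Delta(d-b)=\Delta(d-b)$ for $b\in\operatorname{bd}K$.

Now (7) means that $w-\alpha u\in K^*$ for all $u\in B$. Since $B$ has more than one point, this forces $\alpha<1$. It is then equivalent to $(w-\alpha u)/(1-\alpha)\in B$ for all $u\in B$, that is, to
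$$w-B\subseteq\frac{1-\alpha}{\alpha}\,(B-w).$$
Such a $w$ exists exactly when $\alpha\le\alpha^*$. ∎

Thus $\alpha^*=1/m$ for the orthant, and $\alpha^*=1/2$ for a Lorentz cone of any dimension when $e$ is its axis. For positive semidefinite $r\times r$ matrices with $e=I$, condition (7) reads $\lambda_{\min}(w)\ge\alpha$ with $\operatorname{tr}w=1$, so $\alpha^*=1/r$.

**Corollary 2.** *For every $\beta>0$, the map $g(d)=\beta d$ violates (C). In particular, continuing (Avg) with a constant weight $\mu>0$, or (Max) with $N\ge1$, through departures produces a cycle on a problem with two $K$-convex functions.*

*Proof.* Given $w\in B$, choose $b\in\operatorname{bd}K$ with $w^\top b>0$, and put $d=b+\tau e$. For small $\tau>0$, we have $\kappa_w(d)\le\tau<\beta w^\top b\le w^\top g(d)$. In row 2 of a round, the two continued updates give $g(d)=\mu d$ and $g(d)=d$, respectively. Remark 2 applies. ∎

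The analysis in [1] relies on the iterates remaining in $\mathcal L_0$. The next result shows that such an argument cannot cover any nonzero carry-over map.

**Corollary 3.** *The iterates of Algorithm 1 remain in $\mathcal L_0$ for every problem if and only if $g=0$.*

*Proof.* Let $g=0$. By (1), the sets $\{R^i_k:i\in A_k\}+K$ increase with $k$ and lie in $F(x_k)+K$. The first of them contains $F(x_0)$, so $x_k\in\mathcal L_0$.

Conversely, let $g(d)\ne0$, and choose $w\in B\cap\operatorname{bd}K^*$ with $w^\top g(d)>0$. By Lemma 1(iii), $\kappa_w(d)=0$. So there is an admissible pair $(d,b)$ with $w^\top(d-b)=0$. Realize one round by Lemma 2 with $T=4$, choosing the numbers $\sigma^l_3$ freely as that lemma allows. For small $\tau$, we have $w^\top z'>w^\top z$. Hence $z\notin F(x_3)+K$, and $x_3\notin\mathcal L_0$. ∎

In the following two examples, $K=\mathbb R^2_+$ and $e=(1,1)$. The values are realized by Lemma 2 with the margins (2).

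**Example 1.** Take $\alpha=3/4>\alpha^*$. Two rounds with $d=(16,16)$, $\tau=1$, and $b=(16,0)$ followed by $b=(0,16)$, give a cycle of period six.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $y^1_k$ | $(0,0)$ | $(-1,-1)$ | $(-2,-2)$ | $(9,-7)$ | $(5,5)$ | $(-11,-11)$ |
| $y^2_k$ | $(1,1)$ | $(13,-3)$ | $(-3,-19)$ | $(8,-8)$ | $(7,-9)$ | $(6,-10)$ |

The two uphill steps are accepted against $R^2_2=(9,-7)$ and $R^1_5=(1,1)$.

**Example 2.** Condition (C) alone is not sufficient for $p=3$. Let $g(d)=(0,d_1)$ if $d_1<d_2$, let $g(d)=(d_2,0)$ if $d_2<d_1$, and let $g(d)=0$ otherwise. Then (C) holds with $w=(\frac12,\frac12)$. Consider these values.

| $k$ | $y^1_k$ | $y^2_k$ | $y^3_k$ | $A_k$ |
|---|---|---|---|---|
| 0 | $(0,0)$ | $(1,1)$ | $(1,1)$ | $\{1\}$ |
| 1 | $(-1,-1)$ | $(-2,30)$ | $(-3,31)$ | $\{1,2,3\}$ |
| 2 | $(-2,-2)$ | $(-13,-3)$ | $(-14,21)$ | $\{2,3\}$ |
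| 3 | $(0,8)$ | $(-14,7)$ | $(-15,6)$ | $\{3\}$ |
| 4 | $(-15,17)$ | $(-15,17)$ | $(-16,16)$ | $\{3\}$ |

The departures give $R^2_2=(-13,8)$, $R^3_2=(-4,21)$ and $R^3_3=(-15,17)$. Use these three vectors as $\underline R$, and the current values elsewhere. All margins are then positive. Row 4 is row 0 translated by $(-16,16)$, with indices 1 and 3 exchanged. Repeating the four steps with these indices and the two coordinates exchanged closes a cycle of period eight.

## 7 Conclusion and Future Directions

For Algorithm 1, and under the boundedness assumptions of Section 5, we have determined how far the reset of [1] can be relaxed.

1. Memory need not be discarded when an index enters the active set.
2. When an index leaves, condition (C) separates $O(\varepsilon^{-2})$ complexity from cycling. This holds for every carry-over map when $p=2$, and over all $p$ when the map takes values in $\mathbb R_+e$.
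3. The largest safe fraction of $\psi(d)$ is $1/(1+\mathfrak s(B))$, whereas no fixed positive fraction of $d$ is safe.

Several questions remain open.

- For $p\ge3$ and maps whose direction varies, Example 2 shows that a stronger condition is needed. We have not determined it.
- Our lower bounds concern references computed from each function's own values. Rules that compare different functions may retain more memory.
- Theorem 3 bounds the time to the first $\varepsilon$-critical iterate. It makes no claim about limit points, and we have not tested carry-over numerically.
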